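\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[headings]{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\s{\sigma}
\def\e{\varepsilon}
\def\de{\delta}
\def\De{\Delta}
\def\lan{\langle}
\def\ran{\rangle}
\def\FF{\mathcal F}
\def\PP{\mathcal P}
\def\bxi{\boldsymbol\xi}
\def\bXi{\boldsymbol\Xi}
\def\He{\mathrm{He}}
\def\le{\leqslant}
\def\ge{\geqslant}

\begin{document}
\title[Optimality of scale-free connectivity]{Optimality of scale-free connectivity in sparse one-layer artificial neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The worst-case accuracy of a sparsely connected one-layer ReLU network is shown to be determined, up to logarithmic factors, by a single index of its degree sequence. For a given number of connections, scale-free connectivity with exponent $2$ is both sufficient and necessary for the optimal rate, while Erd\H{o}s-R\'enyi connectivity is polynomially worse. For smooth activation functions, a scale-free network trained blockwise by stochastic gradient descent reproduces the infinitely wide, fully connected network at a rate that is optimal up to logarithms.
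\end{abstract}

\maketitle

\section{Introduction}
The cost of storing and training an artificial neural network is governed by its number of connections. It is therefore natural to ask how a given number of connections should be distributed among the neurons. Mocanu et al.~\cite{mocanu} found experimentally that sparse networks can be as accurate as fully connected ones. Their algorithm starts from an Erd\H{o}s-R\'enyi graph and rewires it during training, and they observed that the degrees of the hidden neurons develop a power law. Heavy-tailed degrees have also been reported for pruned networks~\cite{kang}. Motivated by~\cite{mocanu}, Hirsch, Neumann and Schmidt~\cite{hns} extended the law of large numbers (LLN) of~\cite{sirignano} to a \emph{single-layer perceptron} (SLP) whose sparse connectivity is fixed before it is trained by stochastic gradient descent (SGD). Their theorem allows general connectivity patterns, with Erd\H{o}s-R\'enyi pruning as the main example. It does not say which patterns are good, or how close they come to the fully connected network.

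We answer both questions, in the worst case over data distributions and targets. Suppose that the hidden neurons have degrees $d_1\ge d_2\ge\cdots$. Up to logarithmic factors, the squared error with which a sparse ReLU network approximates fully connected ones turns out to be
$$\max_i\frac1{i(d_i+1)}.$$
The upper bound is attained by connections drawn at random, without knowledge of the data. The lower bound holds for every wiring and for weights of any size. In high dimension, $M$ connections therefore yield an error of about $M^{-1}$ if the degrees follow Zipf's law $d_i\propto1/i$, but only $M^{-1/2}$ if they form an Erd\H{o}s-R\'enyi graph. Moreover, there is a target for which \emph{every} nearly optimal network obeys Zipf's law. Finally, for smooth activations we prove an LLN with squared error $M^{-1}\log^3M$, uniformly in the dimension, for a scale-free network assembled from blocks that are trained as in~\cite{hns}.

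The closest earlier results are upper bounds. Barron~\cite{barron} obtained squared error $1/N$ with $N$ fully connected neurons. Klusowski and Barron~\cite{kb} also sample $s$ inputs for each neuron. Applied to the ReLU, their argument gives $1/N+1/s$, that is, $M^{-1/2}$. Our lower bound shows that, in our setting, no construction with equal degrees does essentially better. Errors of order $1/M$ are known under various norm conditions when the connections are selected from the weights of the target, see~\cite{bk} and in particular Jacot~\cite{jacot}, who also uses multilevel Monte Carlo. Erd\H{o}s-R\'enyi networks are highly expressive once additional layers are allowed~\cite{gadhikar}, and power laws can be generated by rewiring rules that involve no learning~\cite{lynn}. We are not aware of an earlier result that determines the accuracy of a general degree sequence, or that derives a power law from optimality.

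Our upper bounds use the multilevel Monte Carlo method~\cite{giles}, in the forms developed for nested expectations~\cite{bujok} and particle systems~\cite{haji}. The lower bound combines the tensor description of networks with Gaussian inputs~\cite{mondelli} with matrix rigidity~\cite{valiant}. Section~\ref{sec:main} contains the model and the results, and Section~\ref{sec:examples} applies them to specific topologies. In Section~\ref{sec:outline} we reduce the theorems to three propositions. These concern multilevel sampling (Section~\ref{sec:sampling}), rigidity (Section~\ref{sec:rigidity}) and the decoupling of width and sparsity under SGD (Section~\ref{sec:decoupling}).

\section{Definitions and main results}\label{sec:main}
All logarithms are to base $2$. The letter $C$ denotes a positive constant that may change from line to line. It is absolute, except in statements about training, where it may depend on the activation function and the time horizon. For $u,v\in\R^d$ and a non-empty set $\xi\subseteq[d]=\{1,\dots,d\}$, put
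$$\lan u,v\ran_\xi=\frac1{\#\xi}\sum_{j\in\xi}u_jv_j,\qquad \lan u,v\ran=\lan u,v\ran_{[d]}.$$

Our benchmark is a fully connected SLP of arbitrary width. Let $\s\colon\R\to\R$ be a Lipschitz activation function and let $\Theta=\{(c,w)\in\R^{1+d}:|c|\le1,\ \lan w,w\ran\le1\}$. A probability measure $\mu$ on $\Theta$ defines the function
$$f_\mu(x)=\int_\Theta c\,\s(\lan w,x\ran)\,\mu(\mathrm d(c,w)).$$
These functions form the Euclidean Barron class for the normalized input $x/\sqrt d$. A \emph{task} is a pair $(X,f_\mu)$, where $X$ is a random vector in $\R^d$ with $\E X_j^2\le1$ for all $j$. The coordinates of $X$ may depend on each other in any way.

A \emph{topology} is a finite family $\bxi=(\xi^1,\dots,\xi^N)$ of subsets of $[d]$, called masks. An SLP with topology $\bxi$ is a function
\begin{equation}\label{eq:slp}
g(x)=\sum_{i\le N}c^i\s(b^i+x^\top w^i),
\end{equation}
where $w^i\in\R^d$ vanishes outside $\xi^i$. The weights are otherwise unrestricted. For a given task $(X,f)$, the \emph{risk} of the topology is
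$$R(\bxi)=\inf_g\E\big[(f(X)-g(X))^2\big],$$
where $g$ ranges over the functions \eqref{eq:slp}.

We order the degrees $d_i=\#\xi^i$ so that $d_1\ge\dots\ge d_N$, and put $d_i=0$ for $i>N$. The number of connections is $\sum_id_i$. We define the \emph{index} of the degree sequence by
\begin{equation}\label{eq:index}
H=\min\{i(d_i+1):\ i\ge1,\ d_i<d\}.
\end{equation}
Thus, $H$ describes the highest hyperbola that fits below the degree sequence, when fully connected neurons impose no constraint. Note that $H\le N+1$. The \emph{random topology} $\bXi$ with these degrees consists of independent masks, where $\Xi^i$ is uniform among the subsets of size $d_i$. For the lower bound we assume that
\begin{itemize}
\item[{\bf(D)}] each degree is either at most $d/2$ or equal to $d$, and $d\ge16\log(2N+2)$ (degree condition).
\end{itemize}
The first requirement can be met by at most doubling the number of connections. The second excludes widths that are exponential in $d$.

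\begin{theorem}[Risk of a degree sequence]\label{thm:index}
Let $\s(t)=\max\{t,0\}$, and consider a degree sequence with index $H$.
\begin{itemize}
\item[(a)] For every task, the random topology satisfies
$$\E R(\bXi)\le\frac{C\log(2\min\{H,d\})}H.$$
\item[(b)] Under condition {\bf(D)}, there is a task such that every topology $\bxi$ with these degrees satisfies
$$R(\bxi)\ge\frac1{CH\log^{5/2}(2N)}.$$
\end{itemize}
\end{theorem}

In the worst case, adapting the wiring to the task thus gains only a logarithmic factor. At the price of further logarithms, one task serves for all degree sequences at once.

\begin{theorem}[One task for all topologies]\label{thm:universal}
Let $\s(t)=\max\{t,0\}$, $C_0=6000$, $M\ge2$ and $d\ge C_0\log^3M$. There is a task such that every topology with at most $M$ connections satisfies
$$R(\bxi)\ge\frac1{C\,i(d_i+1)\log^9M}\qquad\text{for all $i\le M+1$ with }d_i\le\frac d{C_0\log^2M}.$$
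\end{theorem}

For a budget of $M$ connections, let $\Lambda=\log(2\min\{M,d\})$. The \emph{Zipf topology} is the random topology with
$$N=\lfloor M/\Lambda\rfloor,\qquad d_i=\min\{d,\lfloor N/i\rfloor\}.$$
For $1\le s\le d$ it has $\lfloor N/s\rfloor$ neurons of degree at least $s$. In other words, it is scale-free with exponent $2$.

\begin{corollary}[Optimal topologies are scale-free]\label{cor:zipf}
Let $\s(t)=\max\{t,0\}$. The Zipf topology has at most $M$ connections, and $\E R(\bXi)\le C\Lambda^2/M$ for every task. Conversely, if $M$ is sufficiently large and $d\ge\log^4M$, then there is a task with the following two properties.
\begin{itemize}
\item[(a)] Let $a\ge0$. Every topology with at most $M$ connections and risk at most $M^{-1}\log^aM$ satisfies
$$\frac{\min\{d,M/i\}}{C\log^{9+a}M}-1\le d_i\le\min\{d,M/i\}\qquad\text{for all }i\le M.$$
With $a=3$, this applies to every topology that minimizes the risk within the budget.
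\item[(b)] Suppose that each of the $Nd$ possible connections is present independently with probability $p$, where $Npd\le M$. Then, with probability at least $1-2/M$, the risk is at least $\min\{M^{-1/2},d/M\}/(C\log^{11}M)$.
\end{itemize}
\end{corollary}

We now turn to training. Fix a learning rate $\eta>0$, a horizon $T>0$ and a probability measure $\mu$ on $\Theta$. We assume that
\begin{itemize}
\item[{\bf(S)}] $\s$ and its first three derivatives are bounded and continuous (smoothness condition),
\item[{\bf(B)}] the training data $\{(x_k,y_k)\}_{k\ge0}$ lie in $[-1,1]^d\times[-1,1]$, and the test input $X$ is independent of the initial weights and masks, with $\E X_j^4\le3$ for all $j$ (boundedness condition).
\end{itemize}
The training data are deterministic and otherwise arbitrary. Random data are covered by conditioning on them.

A \emph{block} of width $n$ and degree $s$ has independent and identically distributed (iid) initial weights $(c_0^i,w_0^i)\sim\mu$ and, independently, iid uniform masks $\Xi^i$ of size $s$. Its output after $k$ steps is
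$$g_k^{n,s}(x)=\frac1n\sum_{i\le n}c_k^i\s(\lan w_k^i,x\ran_{\Xi^i}).$$
With the residual $r_k=y_k-g_k^{n,s}(x_k)$, SGD for the squared loss reads
\begin{equation}\label{eq:sgd}
\begin{aligned}
c_{k+1}^i&=c_k^i+\eta r_k\,\s(\lan w_k^i,x_k\ran_{\Xi^i}),\\
w_{k+1}^i&=w_k^i+\eta r_kc_k^i\,\s'(\lan w_k^i,x_k\ran_{\Xi^i})\,x_k.
\end{aligned}
\end{equation}
Only the entries of $w_k^i$ in $\Xi^i$ are ever used, so only these are stored and updated. After dividing inputs and hidden weights by $\sqrt s$, this is the recursion of~\cite{hns}. We define $g_k^{\infty,s}$ by the same rules, with the average over $i$ replaced by the expectation over the initial weights and the mask of one neuron. In particular, $g_k^{\infty,d}$ is the fully connected, infinitely wide SLP trained on the same data, and $g_0^{\infty,d}=f_\mu$.

Next, we arrange blocks inside a random topology with index $H\ge4$. Put
$$K=\lfloor\log(H/4)\rfloor,\quad L=\min\{K,\lceil\log d\rceil\},\quad n_\ell=2^{K-\ell},\quad s_\ell=\min\{2^\ell,d\}\quad(0\le\ell\le L).$$
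The ranges $2n_\ell\le i<4n_\ell$ are disjoint, and they lie in $\{1,\dots,N\}$ because $4n_0\le H\le N+1$. In the $\ell$th range, either $d_i=d$ or $d_i+1\ge H/i>2^\ell$, so that $d_i\ge s_\ell$. By passing to uniformly chosen subsets of the masks, we find in this range one block of width $n_\ell$ and degree $s_\ell$ and, if $\ell\ge1$, a second one of width $n_\ell$ and degree $s_{\ell-1}$. The two blocks of a level are given the \emph{same} initial weights, and different levels are initialized independently. All remaining weights are set to $0$. Each block is trained by \eqref{eq:sgd} with its own residual. The \emph{multilevel SLP} is
\begin{equation}\label{eq:ml}
\hat g_k=g_k^{n_0,s_0}+\sum_{\ell=1}^L\big(g_k^{n_\ell,s_\ell}-g_k^{n_\ell,s_{\ell-1}}\big).
\end{equation}
It is a single SLP of the form \eqref{eq:slp} with topology $\bXi$. The cost of a training step is at most proportional to the number of connections.

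\begin{theorem}[Multilevel LLN]\label{thm:lln}
Under conditions {\bf(S)} and {\bf(B)}, for every degree sequence with index $H\ge4$ and every $k\le T/\eta$,
$$\E\big[(\hat g_k(X)-g_k^{\infty,d}(X))^2\big]\le\frac{C\log^2(2\min\{H,d\})}H,$$
where $C$ depends only on $\s$ and $T$. For the Zipf topology, the right-hand side is at most $C\Lambda^3/M$.
\end{theorem}

For fully connected SLPs, dimension-free bounds of order $1/N$ are familiar, see~\cite{mei}. Theorem~\ref{thm:lln} retains this order, up to a factor $\log^2(2d)$, with mean degree at most $\log(2d)$ instead of $d$.

We note three limitations. The lower bounds concern specially constructed tasks, and other tasks may favor other topologies. We do not show that the rewiring rule of~\cite{mocanu} finds an optimal topology. Finally, the powers of the logarithms are not claimed to be sharp.

\section{Comparison of topologies}\label{sec:examples}
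The index is easy to compute. A fully connected SLP has $H=N+1$ and $Nd$ connections. A regular topology with degree $s<d$ has $H=\min\{N,s\}+1$ and $Ns$ connections, so its index is at most $\sqrt M+1$.

Theorem~\ref{thm:index} also distinguishes between power laws. Let $d$ be large and $d_i=\lfloor s(N/i)^\gamma\rfloor$ for $i\le N$, where $s\ge1$ and $0\le\gamma\ne1$. Up to factors depending on $\gamma$, the index is $\min\{N,sN^\gamma\}$ and the number of connections is $sN^{\max\{1,\gamma\}}$. The best choice is $s=N^{1-\gamma}$ if $\gamma<1$, and $s=1$ if $\gamma>1$. Ignoring logarithms, we obtain the following worst-case risks with $M$ connections.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
fully connected ($M\ge d$)&regular (large $d$)&$d_i\propto i^{-\gamma}$ (large $d$)&Zipf\\\hline
$d/M$&$M^{-1/2}$&$M^{-1/(1+|1-\gamma|)}$&$M^{-1}$
\end{tabular}
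\end{center}

\begin{proof}[Proof of Corollary~\ref{cor:zipf}]
The Zipf topology has $\sum_{s\le\min\{d,N\}}\lfloor N/s\rfloor\le N\Lambda\le M$ connections. Since $i(\lfloor N/i\rfloor+1)>N$, its index is $H=N+1\ge M/\Lambda$. Hence, Theorem~\ref{thm:index}(a) gives the first assertion.

For the converse, take the task of Theorem~\ref{thm:universal} with $2M$ in place of $M$. In (a), the upper bound follows from $id_i\le M$. By Theorem~\ref{thm:universal}, either $d_i>d/(C_0\log^2(2M))$ or $i(d_i+1)\ge M/(C\log^{9+a}M)$. Both alternatives imply the lower bound.

In (b), put $s=pd$ and $t=\lceil2es+2\log M\rceil$. By Chebyshev's inequality, there are more than $2M$ connections with probability at most $1/M$. Moreover,
$$\P(d_1>t)\le Ns^{t+1}/(t+1)!\le M(es/t)^t\le1/M.$$
Suppose that neither event occurs. Let $N_0=\max\{\sqrt M,C_1Md^{-1}\log^2M\}$, where $C_1$ is a large absolute constant. If $N\le N_0$, then Theorem~\ref{thm:universal} with $i=\min\{N,2M\}+1$ and $d_i=0$ bounds the risk from below by $1/(CN_0\log^9M)$. If $N>N_0$, then $s\le M/N_0$. For large $C_1$ and $M$ this gives $d_1\le d/(C_0\log^2(2M))$ and $d_1\le C\sqrt M$, and we apply Theorem~\ref{thm:universal} with $i=1$.
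\end{proof}

If $\s'(0)\ne0$, then no architecture or algorithm improves on the power $M^{-1}$ in Theorem~\ref{thm:lln}. Indeed, let $d=2M$, let $X$ be uniform on $\{\pm1\}^d$, and let $g_0^{\infty,d}(x)=\s(\lan\mathbf1,x\ran)$ with $\mathbf 1=(1,\dots,1)$. This function differs from $\s(0)+\s'(0)\lan\mathbf1,x\ran$ by $O(1/M)$ in $L^2$. A network with $M$ connections ignores half of the coordinates, so its squared error is at least $(1-o(1))\s'(0)^2/(4M)$. Corollary~\ref{cor:smooth} below shows that, for some activation satisfying {\bf(S)}, regular topologies miss this rate by a power of $M$ however they are trained.

\section{Outline of proof}\label{sec:outline}
The theorems follow from three propositions, which are proved in Sections~\ref{sec:sampling}, \ref{sec:rigidity} and~\ref{sec:decoupling}. The first concerns the multilevel SLP before training.

\begin{proposition}[Multilevel sampling]\label{prop:sampling}
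Let $\s(t)=\max\{t,0\}$ and $H\ge4$, and let $(X,f_\mu)$ be a task. If \eqref{eq:ml} is initialized from $\mu$, independently of $X$, then $\E[(\hat g_0(X)-f_\mu(X))^2]\le(4L+2)2^{-K}$.
\end{proposition}

The second provides tasks that require many neurons of large degree. Let $\He_k$ be the $k$th monic Hermite polynomial. For a standard normal $Z$, put $h_k(\lambda)=\E[\s(\lambda Z)\He_k(Z)]/\sqrt{k!}$.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $\PP$ be a set of $J\ge1$ pairs $(m,\nu)$ of positive integers with $16\log m\le\nu\le d/J$. There is a task with centered Gaussian $X$ that has the following property. Let $(m,\nu)\in\PP$ and $N\ge1$. Let $\bxi$ have at most $N$ non-empty masks, at most $m/2$ of which have more than $\nu/2$ elements. Then
\begin{equation}\label{eq:rigid}
R(\bxi)\ge\frac1{16J^2m}\sum_{q\ge q_0}h_{2q}(\lambda)^2,\qquad q_0=\lceil\log(256m^2N)\rceil,
\end{equation}
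for some $\lambda$ with $1/2\le\lambda\sqrt{J\nu}\le1$. In particular, if $\s(t)=\max\{t,0\}$, then
\begin{equation}\label{eq:rigidrelu}
R(\bxi)\ge\frac1{CJ^3m\nu\log^{3/2}(2mN)}.
\end{equation}
\end{proposition}

The third states that during training the effects of finite width and of sparsity are additive, up to an error controlled by the number of connections. We write $\|\cdot\|$ for the $L^2$-norm with respect to all randomness.

\begin{proposition}[Decoupling]\label{prop:dec}
Assume {\bf(S)} and {\bf(B)}. Let the blocks $g^{n,s}$ and $g^{n,d}$ have the same initial weights, and put $D_k^{n,s}=g_k^{n,s}-g_k^{n,d}-g_k^{\infty,s}+g_k^{\infty,d}$. Then, for $k\le T/\eta$ and with all functions evaluated at $X$,
$$\|g_k^{n,d}-g_k^{\infty,d}\|\le\frac C{\sqrt n},\qquad\|g_k^{\infty,s}-g_k^{\infty,d}\|\le\frac C{\sqrt s},\qquad\|D_k^{n,s}\|\le\frac C{\sqrt{ns}}.$$
\end{proposition}

In deducing the theorems, we use that $2^K>H/8$ and $L+1\le2\log(2\min\{H,d\})$. Moreover, $s_{\ell-1}=2^{\ell-1}$ for $1\le\ell\le L$, and $s_L\in\{d,2^K\}$.

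\begin{proof}[Proof of Theorem~\ref{thm:index}]
If $H<4$, then (a) follows by taking $g=0$, since $\E f(X)^2\le\E\lan X,X\ran\le1$. Otherwise it follows from Proposition~\ref{prop:sampling}, because $\hat g_0$ is an SLP with topology $\bXi$.

For (b), let $i$ attain the minimum in \eqref{eq:index}. Then $i\le N+1$, and $d_i\le d/2$ by {\bf(D)}. We apply Proposition~\ref{prop:rigid} to the single pair
\begin{equation}\label{eq:pair}
m=2i,\qquad\nu=\max\{2d_i,\lceil16\log m\rceil\},
\end{equation}
which satisfies $\nu\le d$ by {\bf(D)}. At most $i-1$ masks have more than $\nu/2$ elements. Since $m\nu\le CH\log(2N)$ and $\log(2mN)\le C\log(2N)$, the claim follows from \eqref{eq:rigidrelu}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
There are at most $J_0=45\log^2M$ pairs of powers of two with $m\le8M$ and $\nu\le128M$. Let $\PP$ consist of those with $16\log m\le\nu\le d/J_0$, and take the task from Proposition~\ref{prop:rigid}. Given $\bxi$ and $i$ as in the theorem, let $m$ and $\nu$ be the smallest powers of two with $m\ge2i$ and $\nu\ge\max\{2d_i,64\log M\}$. Then $m\le4i\le8M$ and
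$$16\log m\le\nu\le\max\{4d_i,128\log M\}\le\min\{128M,d/J_0\},$$
so that $(m,\nu)\in\PP$. At most $M$ masks are non-empty, and at most $i-1$ have more than $\nu/2$ elements. Finally, $J^3m\nu\log^{3/2}(2mM)\le Ci(d_i+1)\log^{17/2}M$, so \eqref{eq:rigidrelu} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
For each level, consider an auxiliary fully connected block $g^{n_\ell,d}$ with the initial weights of that level. For $\ell\ge1$ it cancels in $D_k^{n_\ell,s_\ell}-D_k^{n_\ell,s_{\ell-1}}$, and the terms $g_k^{\infty,s_\ell}$ telescope. Hence,
$$\hat g_k-g_k^{\infty,d}=(g_k^{n_0,d}-g_k^{\infty,d})+(g_k^{\infty,s_L}-g_k^{\infty,d})+\sum_{\ell=0}^LD_k^{n_\ell,s_\ell}-\sum_{\ell=1}^LD_k^{n_\ell,s_{\ell-1}}.$$
Every block has at least $2^{K-1}$ connections, and the second term vanishes unless $s_L=2^K$. By Proposition~\ref{prop:dec}, each of the $2L+3$ terms has norm at most $C2^{-K/2}$, which proves the bound. For the Zipf topology we insert $M/\Lambda\le H\le M+1$.
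\end{proof}

\section{Multilevel sampling}\label{sec:sampling}
Let $\Xi$ be a uniform subset of $[d]$ of size $s$. Then $\lan u,v\ran_\Xi$ is the mean of a sample drawn without replacement, so that
\begin{equation}\label{eq:var}
\E\lan u,v\ran_\Xi=\lan u,v\ran,\qquad\E\big[(\lan u,v\ran_\Xi-\lan u,v\ran)^2\big]\le\frac1{sd}\sum_{j\le d}u_j^2v_j^2.
\end{equation}
Thus, two neurons of large degree with the same weights give almost the same output, and few such pairs suffice to estimate their mean difference.

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
Fix $x\in\R^d$ and put $v(x)=\int d^{-1}\sum_jw_j^2x_j^2\,\mu(\mathrm d(c,w))$. The expectation of $\hat g_0(x)$ telescopes to $g_0^{\infty,s_L}(x)$. This equals $f_\mu(x)$ if $s_L=d$. Otherwise $s_L=2^K$, and since $\s$ is $1$-Lipschitz, \eqref{eq:var} bounds the squared bias by $2^{-K}v(x)$.

The levels are independent. Level $0$ is an average of $2^K$ iid terms. Each has second moment at most $v(x)$, because $s_0=1$ and $|\s(t)|\le|t|$. Level $\ell\ge1$ is an average of $n_\ell$ iid copies of $c\s(\lan w,x\ran_\Xi)-c\s(\lan w,x\ran_{\Xi'})$, where $\Xi$ and $\Xi'$ are independent and have sizes $s_\ell$ and $s_{\ell-1}$. By \eqref{eq:var}, such a term has second moment at most $(1/s_\ell+1/s_{\ell-1})v(x)\le4\cdot2^{-\ell}v(x)$. Therefore, the variance of $\hat g_0(x)$ is at most $(1+4L)2^{-K}v(x)$. It remains to add the squared bias and to use $\E v(X)\le1$.
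\end{proof}

\section{Rigidity}\label{sec:rigidity}
We view the Hermite coefficients of a fixed high order as a matrix. The neurons of large degree contribute a matrix of low rank, since there are few of them. The other neurons contribute a sparse matrix, whatever their weights. The next lemma shows that the matrix of the target is far from every such sum. It is a Frobenius-norm version of the classical argument of passing to a submatrix that avoids the sparse part, see~\cite{friedman}. We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors.

\begin{lemma}[Low rank plus sparse]\label{lem:matrix}
Let $U\in\{\pm1\}^{P\times m}$, and assume that all eigenvalues of $U^\top U/P$ are at least $3/4$. Let $B,S\in\R^{P\times P}$, where $B$ has rank at most $m/2$ and $S$ has at most $2^{-16}m^{-4}P^2$ non-zero entries. Then $|UU^\top/P-B-S|^2\ge m/16$.
\end{lemma}

\begin{proof}
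Put $t=128m^2$. Let $I$ and $I'$ be independent lists, each of $t$ iid uniform elements of $[P]$. We use subscripts for the corresponding submatrices, with repetitions allowed. The matrix $U_I^\top U_I/t$ is an average of $t$ iid matrices with entries $\pm1$ and mean $U^\top U/P$. Hence,
$$\E\big|U_I^\top U_I/t-U^\top U/P\big|^2\le m^2/t=1/128.$$
With probability at least $7/8$ this deviation has norm at most $1/4$, and then all $m$ singular values of $U_I$ are at least $\sqrt{t/2}$. The same holds for $U_{I'}$. Moreover, $\P(S_{I,I'}\ne0)\le2^{-16}m^{-4}t^2=1/4$.

Thus, with probability at least $1/2$, we have $S_{I,I'}=0$ and $U_IU_{I'}^\top/P$ has $m$ singular values of size at least $t/(2P)$. Put $A=UU^\top/P-B-S$. Since $B_{I,I'}$ has rank at most $m/2$, the Eckart-Young theorem gives $|A_{I,I'}|^2\ge\frac m2\,t^2/(4P^2)$ on this event. As $\E|A_{I,I'}|^2=t^2|A|^2/P^2$, the claim follows.
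\end{proof}

Next, we recall the Hermite expansion, see Chapter 11 of~\cite{odonnell}. Let $Z$ be standard Gaussian in $\R^\nu$. For square-integrable $F$, define $T_kF\in(\R^\nu)^{\otimes k}$ by
$$(T_kF)_{j_1,\dots,j_k}=\frac1{\sqrt{k!}}\,\E\Big[F(Z)\prod_{j\le\nu}\He_{\alpha_j}(Z_j)\Big],$$
where $\alpha_j$ counts the occurrences of $j$ in $(j_1,\dots,j_k)$. We need three standard facts.
\begin{itemize}
\item[(i)] $\E F(Z)^2=\sum_{k\ge0}|T_kF|^2$.
\item[(ii)] If $F(z)=\varphi(u^\top z)$ with $|u|=1$, then $T_kF=(k!)^{-1/2}\,\E[\varphi(Z_1)\He_k(Z_1)]\,u^{\otimes k}$.
\item[(iii)] If $F$ depends only on the coordinates in $\zeta\subseteq[\nu]$, then $T_kF$ vanishes outside $\zeta^k$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
First, we construct the task. For each $\pi=(m,\nu)\in\PP$, choose $\e^1,\dots,\e^m\in\{\pm1\}^\nu$ such that $|(\e^a)^\top\e^b|\le\nu/2$ for $a\ne b$. This is possible because, by Hoeffding's inequality, iid uniform vectors fail with probability at most $m(m-1)e^{-\nu/8}<1$. Let $Z^\pi\in\R^\nu$, $\pi\in\PP$, be independent standard Gaussian vectors. The vector $X$ contains $\rho=\lfloor d/(J\nu)\rfloor$ copies of every coordinate of $Z^\pi$. This uses at most $d/J$ coordinates for each $\pi$, and the remaining coordinates of $X$ are $0$.

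Let $w^{\pi,a}$ be equal to $\sqrt J\e_j^a$ on the copies of $Z_j^\pi$, $j\le\nu$, and equal to $0$ elsewhere. Then $\lan w^{\pi,a},w^{\pi,a}\ran=J\rho\nu/d\le1$ and
$$\lan w^{\pi,a},X\ran=\lambda\,(u^a)^\top Z^\pi,\qquad u^a=\e^a/\sqrt\nu,\qquad\lambda=\rho\sqrt{J\nu}/d.$$
Since $d\ge J\nu$, we have $1/2\le\lambda\sqrt{J\nu}\le1$. Let $\mu$ give mass $1/(Jm)$ to each point $(1,w^{\pi,a})$.

Now fix $\pi=(m,\nu)$, a topology $\bxi$ as in the proposition, and an SLP $g$ with this topology. Define $F$ and $G$ by $F(Z^\pi)=\E[f_\mu(X)\mid Z^\pi]$ and $G(Z^\pi)=\E[g(X)\mid Z^\pi]$. By Jensen's inequality and (i),
\begin{equation}\label{eq:parseval}
\E\big[(f_\mu(X)-g(X))^2\big]\ge\sum_{q\ge q_0}|T_{2q}F-T_{2q}G|^2.
\end{equation}
Fix $q\ge q_0$, put $P=\nu^q$, and regard tensors of order $2q$ as $P\times P$ matrices. Up to an additive constant, $F(z)=(Jm)^{-1}\sum_a\s(\lambda(u^a)^\top z)$. Hence, by (ii),
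$$T_{2q}F=\frac{h_{2q}(\lambda)}{Jm}\,\frac{UU^\top}P,$$
where $U$ has the columns $(\e^a)^{\otimes q}$. The matrix $U^\top U/P$ has unit diagonal, and its other entries have modulus at most $2^{-q}\le1/(4m)$. So its eigenvalues are at least $3/4$.

The argument of $\s$ in the $i$th neuron of $g$ is the sum of a linear form $(v^i)^\top Z^\pi$ and a term independent of $Z^\pi$. Here $v^i$ has at most $\#\xi^i$ non-zero entries. The contribution of this neuron to $G$ is therefore a square-integrable function of $(v^i)^\top z$. By (ii), the neurons with $\#\xi^i>\nu/2$ contribute to $T_{2q}G$ a matrix of rank at most $m/2$. By (iii), the others contribute a matrix with at most
$$N(\nu/2)^{2q}=N4^{-q}P^2\le2^{-16}m^{-4}P^2$$
non-zero entries. Lemma~\ref{lem:matrix} now gives $|T_{2q}F-T_{2q}G|^2\ge h_{2q}(\lambda)^2/(16J^2m)$. Together with \eqref{eq:parseval}, this proves \eqref{eq:rigid}.

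Finally, let $\s(t)=\max\{t,0\}$. Two integrations by parts give $\E[\s(Z_1)\He_{2q}(Z_1)]=\He_{2q-2}(0)/\sqrt{2\pi}$. Since $|\He_{2q-2}(0)|=(2q-3)!!$, we obtain
$$h_{2q}(\lambda)^2=\frac{\lambda^2}{2\pi(2q-1)^2}\binom{2q}q4^{-q}\ge\frac{\lambda^2}{Cq^{5/2}}.$$
Summing over $q\ge q_0$, and using $\lambda^2\ge1/(4J\nu)$ and $q_0\le9\log(2mN)$, yields \eqref{eq:rigidrelu}.
\end{proof}

The general bound \eqref{eq:rigid} also applies to activation functions covered by Theorem~\ref{thm:lln}.

\begin{corollary}[Smooth activations]\label{cor:smooth}
The function $\s(t)=\sum_{r\ge0}16^{-r}\cos(2^rt)$ satisfies {\bf(S)}. If $1\le s\le d/2$ and $d\ge16\log(2N+2)$, then there is a task with centered Gaussian $X$ for which every topology with $N$ neurons of degree $s$ has risk at least $(Ns)^{-4/5}/(C\log^9(2N))$.
\end{corollary}

\begin{proof}
The series may be differentiated termwise three times, which gives {\bf(S)}. Let $i\in\{1,N+1\}$ and apply \eqref{eq:rigid} to the single pair \eqref{eq:pair}. With $p_k(a)=e^{-a}a^k/k!$, integration by parts gives
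$$h_{2q}(\lambda)=(-1)^q\sum_{r\ge0}16^{-r}p_{2q}(4^r\lambda^2)^{1/2}.$$
As $\lambda\le1$, we can choose $r\ge0$ such that $a=4^r\lambda^2\in[2q_0,8q_0)$. Then $4^r\le32q_0\nu$. For $q=\lceil a/2\rceil\ge q_0$, Stirling's formula gives $p_{2q}(a)\ge1/(C\sqrt{q_0})$. Hence, $h_{2q}(\lambda)^2\ge1/(C\nu^4q_0^{9/2})$, and the risk is at least $1/(Ci(d_i+1)^4\log^9(2N))$. We take the better of the two values of $i$ and use $\min\{N,s^4\}\le(Ns)^{4/5}$.
\end{proof}

\section{Decoupling}\label{sec:decoupling}
It remains to prove Proposition~\ref{prop:dec}. We couple the four systems $(n,s)$, $(n,d)$, $(\infty,s)$ and $(\infty,d)$ synchronously, as in~\cite{sznitman}. In each of them we follow $n$ neurons with the same initial weights. The $i$th neuron has the mask $\xi=\Xi^i$ in the two sparse systems and $\xi=[d]$ in the other two. In the infinitely wide systems the residuals are deterministic, so there the $n$ neurons are iid. Every quantity $Q$ now has four versions, and we put
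$$\de_1Q=Q^{n,d}-Q^{\infty,d},\qquad\de_2Q=Q^{\infty,s}-Q^{\infty,d},\qquad\De Q=Q^{n,s}-Q^{n,d}-Q^{\infty,s}+Q^{\infty,d}.$$
Let $\FF$ be the $\s$-algebra generated by the initial weights, and let $\|Q\|_*$ be the essential supremum of $\E[|Q|^2\mid\FF]^{1/2}$. If $Q$ does not involve $X$, then $\de_1Q$ is $\FF$-measurable, and hence
\begin{equation}\label{eq:product}
\big\|\,|\de_1Q|\,|\de_2Q|\,\big\|\le\|\de_1Q\|\,\|\de_2Q\|_*.
\end{equation}

We begin with a priori bounds. Let $\gamma_k$ be the essential supremum of $\max_i|c_k^i|$ in one of the systems. Since $\s$ is bounded, $|r_k|\le1+C\gamma_k$ and $\gamma_{k+1}\le\gamma_k+C\eta(1+\gamma_k)$. Thus, $|c_k^i|$ and $|r_k|$ are at most $C$ for $k\le T/\eta$.

Below, we apply to these quantities the functions $c\s(z)$, $r\s(z)$, $rc\s'(z)$ and $rc\s'(z)G$, where $|G|\le1$. By {\bf(S)}, each of them has bounded first and second derivatives on every convex set on which $r$, $c$ and $G$ are bounded. For such a function $\Phi$ with argument $V$, it follows that
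\begin{equation}\label{eq:calculus}
|\de_1\Phi(V)|\le C|\de_1V|,\quad|\de_2\Phi(V)|\le C|\de_2V|,\quad|\De\Phi(V)|\le C|\De V|+C|\de_1V||\de_2V|.
\end{equation}
For the last inequality, replace $V^{n,s}$ by $V^{\infty,d}+\de_1V+\de_2V$, at a cost of $C|\De V|$. What remains is the second difference of $\Phi$ over a parallelogram with sides $\de_1V$ and $\de_2V$.

Next, we pass from one neuron to the output. Let $\phi^i=c_k^i\s(\lan w_k^i,x\ran_\xi)$, where $x$ is deterministic or equal to $X$, and let $\E'$ denote the expectation with $x$ held fixed. Then $\de_2g_k(x)=\E'\de_2\phi^1$ and
\begin{align*}
\de_1g_k(x)&=\frac1n\sum_{i\le n}\de_1\phi^i+\frac1n\sum_{i\le n}\big((\phi^i)^{\infty,d}-\E'(\phi^1)^{\infty,d}\big),\\
\De g_k(x)&=\frac1n\sum_{i\le n}\De\phi^i+\frac1n\sum_{i\le n}\big(\de_2\phi^i-\E'\de_2\phi^1\big).
\end{align*}
Given $x$, the second sum in each line has centered iid terms. The neurons are exchangeable, so from now on we consider the first one and omit its index. We obtain
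\begin{equation}\label{eq:output}
\|\de_1g_k(x)\|\le\|\de_1\phi\|+\frac C{\sqrt n},\quad\|\de_2g_k(x)\|\le\|\de_2\phi\|,\quad\|\De g_k(x)\|\le\|\De\phi\|+\frac{\|\de_2\phi\|}{\sqrt n}.
\end{equation}
Finally, put $z_k=\lan w_k,x_k\ran_\xi$ and $\psi_k=r_kc_k\s'(z_k)$. By \eqref{eq:sgd}, for every $x\in\R^d$,
\begin{equation}\label{eq:rep}
\lan w_k,x\ran_\xi=\lan w_0,x\ran_\xi+\eta\sum_{t<k}\psi_t\lan x_t,x\ran_\xi.
\end{equation}

\begin{lemma}[Decoupling along the training data]\label{lem:train}
Let $k\le T/\eta$, and let $Q$ be $V_k=(r_k,c_k,z_k)$ or $\psi_k$. Then
$$\|\de_1Q\|\le Cn^{-1/2},\qquad\|\de_2Q\|_*\le Cs^{-1/2},\qquad\|\De Q\|\le C(ns)^{-1/2}.$$
\end{lemma}

\begin{proof}
By \eqref{eq:product} and \eqref{eq:calculus}, it suffices to treat $V_k$. Put $u_k=(c_k,z_k)$, $a_k=\lan w_0,x_k\ran_\xi$ and $G_{tk}=\lan x_t,x_k\ran_\xi\in[-1,1]$. By \eqref{eq:sgd} and \eqref{eq:rep},
\begin{equation}\label{eq:volterra}
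u_k=(c_0,a_k)+\eta\sum_{t<k}\big(r_t\s(z_t),\ r_tc_t\s'(z_t)G_{tk}\big).
\end{equation}
The quantities $c_0$, $a_k$ and $G_{tk}$ do not depend on the width, so $\de_1$ and $\De$ annihilate them. Also $\de_2c_0=0$, and \eqref{eq:var} shows that $\|\de_2a_k\|_*$ and $\|\de_2G_{tk}\|_*$ are at most $s^{-1/2}$. We control $r_k=y_k-g_k(x_k)$ by \eqref{eq:output} with $x=x_k$, in which case $\phi=c_k\s(z_k)$. We also use the discrete Gr\"onwall lemma: if $e_k\le b+C\eta\sum_{t<k}e_t$ for all $k\le T/\eta$, then $e_k\le b\exp(CT)$.

First, \eqref{eq:calculus}, \eqref{eq:output} and \eqref{eq:volterra} give
$$\|\de_1u_k\|\le C\eta\sum_{t<k}\|\de_1V_t\|,\qquad\|\de_1r_k\|\le C\|\de_1u_k\|+Cn^{-1/2}.$$
Hence, $\|\de_1V_k\|\le Cn^{-1/2}$. Second, since $\de_2r_k$ is deterministic,
$$\|\de_2u_k\|_*\le Cs^{-1/2}+C\eta\sum_{t<k}\|\de_2V_t\|_*,\qquad\|\de_2r_k\|_*\le C\|\de_2u_k\|_*.$$
Hence, $\|\de_2V_k\|_*\le Cs^{-1/2}$. Third, these two bounds and \eqref{eq:product} show that the product term in \eqref{eq:calculus} has norm at most $C(ns)^{-1/2}$, both for $V=(V_t,G_{tk})$ and for $V=u_k$. Therefore,
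$$\|\De u_k\|\le C(ns)^{-1/2}+C\eta\sum_{t<k}\|\De V_t\|,\qquad\|\De r_k\|\le C\|\De u_k\|+C(ns)^{-1/2},$$
and Gr\"onwall's lemma gives the last bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
Let $x=X$, so that $\phi$ is the function $c\s(z)$ evaluated at $v=(c_k,\lan w_k,X\ran_\xi)$. Put $\Gamma_t=\lan x_t,X\ran_\xi$ and
$$\beta^2=1+\lan X,X\ran,\qquad\tau^2=\beta^2+\frac1d\sum_{j\le d}(w_0)_j^2X_j^2.$$
By {\bf(B)} and $\lan w_0,w_0\ran\le1$, we have $\E[\beta^2\tau^2\mid\FF]\le C$. Moreover, $|\lan x_t,X\ran|\le\beta$. Since $\Gamma_t$ does not depend on the width,
\begin{align*}
\de_1(\psi_t\Gamma_t)&=\lan x_t,X\ran\,\de_1\psi_t,\\
\de_2(\psi_t\Gamma_t)&=\lan x_t,X\ran\,\de_2\psi_t+\psi_t^{\infty,s}\,\de_2\Gamma_t,\\
\De(\psi_t\Gamma_t)&=\lan x_t,X\ran_\Xi\,\De\psi_t+\de_1\psi_t\,\de_2\Gamma_t.
\end{align*}
We insert these identities into \eqref{eq:rep} and apply Lemma~\ref{lem:train}.

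The first identity gives $|\de_1v|\le\beta A$, where $A=|\de_1c_k|+\eta\sum_{t<k}|\de_1\psi_t|$ is $\FF$-measurable and $\|A\|\le Cn^{-1/2}$. By \eqref{eq:var}, the conditional second moments of $\de_2\Gamma_t$ and $\de_2\lan w_0,X\ran_\xi$ given $\FF$ and $X$ are at most $\tau^2/s$. So the second identity gives $\E[|\de_2v|^2\mid\FF,X]\le C\tau^2/s$. Consequently,
$$\|\de_1v\|\le\frac C{\sqrt n},\qquad\|\de_2v\|\le\frac C{\sqrt s},\qquad\E\big[|\de_1v|^2|\de_2v|^2\big]\le\frac Cs\,\E[A^2\beta^2\tau^2]\le\frac C{ns}.$$
In the third identity, $X$ is independent of $(\Xi,\De\psi_t)$, and $\E\lan x_t,X\ran_\zeta^2\le\sqrt3$ for every fixed non-empty $\zeta\subseteq[d]$. Hence, the first summand has norm at most $C(ns)^{-1/2}$. So does the second, by conditioning on $\FF$. This shows that $\|\De v\|\le C(ns)^{-1/2}$.

By \eqref{eq:calculus}, we conclude that $\|\de_1\phi\|\le Cn^{-1/2}$, $\|\de_2\phi\|\le Cs^{-1/2}$ and $\|\De\phi\|\le C(ns)^{-1/2}$. Since $D_k^{n,s}=\De g_k$, the three assertions now follow from \eqref{eq:output}.
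\end{proof}

\end{document}
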